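\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ltree}{\lambda_{\mathrm{tree}}}
\newcommand{\lcut}{\lambda_{\mathrm{cut}}}
\newcommand{\lcode}{\lambda_{\mathrm{code}}}
\newcommand{\lcount}{\lambda_{\mathrm{count}}}

\begin{document}

\title{Beyond the Min-Mincut: Tight Worst-Case Refresh Rates for In-Network Computation of Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Banerjee, Gupta and Shakkottai showed that aggregation trees attain the cut bound for functions whose packets do not grow when merged, such as parity and MAX. We determine how much of this survives for the sum, and for every other symmetric divisible function of unbounded range on a fixed finite alphabet. Consider bidirectional networks (equal capacities in the two directions of each link) with $n$ sensors, in which every set of $m$ sensors has outgoing capacity at least $\phi(m)$. If $\phi$ is nondecreasing and $\phi(m)/m$ is nonincreasing, we show that the worst-case refresh rate is of order $\big(\sum_{m\le n}1/(m\phi(m))\big)^{-1}$. Aggregation trees achieve this order in every such network. We construct wireline networks in which no block code exceeds it, even with interaction and vanishing error. Consequently, the largest gap between the cut bound and the achievable rate is $\Theta(\log\log n)$ in bidirectional wireline networks. In directed wireline networks we show that the largest gap is $\Theta(\log n)$, and that the rate can be $O(1/\log n)$ even when $\phi(m)=m^{\alpha}$ for a fixed $\alpha<1$.
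\end{abstract}

\section{Introduction}
\label{sec:intro}

A sensor network that reports a function of its readings can merge packets on the way to the aggregator. The benefit is easiest to quantify when a merged packet is no longer than its inputs. Banerjee, Gupta and Shakkottai \cite{BGS} call such functions Fully-Multiplexible (FMux). They show that the maximum refresh rate of an FMux function under routing and aggregation is the min-mincut of the network divided by the packet size, and that a packing of spanning trees achieves it. They leave broader classes of functions as an open direction.

The first function one would like to add is the average, or equivalently the sum. A partial sum of $m$ binary readings occupies $\log(1+m)$ bits. The natural replacement for the min-mincut is therefore the least ratio of the capacity leaving a set of $m$ sensors to $\log(1+m)$. Running the scheme of \cite{BGS} with packets of the largest size achieves this bound within a factor of order $\log n$, where $n$ is the number of sensors. We ask how much of this loss is necessary. Earlier work bears on the question as follows:
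\begin{itemize}
\item The closest work is that of Appuswamy, Franceschetti, Karamchandani and Zeger \cite{AFKZ}, on zero-error codes in directed acyclic networks. For the sum they bound the gap between the cut bound and the capacity by $O(\log n)$, and give networks with a gap of order $(\log n)^{1-\epsilon}$. Their general cut bound was later corrected and strengthened \cite{HTYG,GYYL}. In that model, links do not carry feedback.
\item Giridhar and Kumar \cite{GK} introduced divisible functions and found scaling laws for collocated and random planar networks. Kowshik and Kumar \cite{KK} determined the zero-error rate region of directed trees, and studied interactive computation of symmetric Boolean functions in undirected graphs.
\item For undirected networks, Kannan and Viswanath \cite{KV} compare packings of computation trees with cut bounds. Chattopadhyay and Rudra \cite{CR} relate the total communication cost of several functions to Steiner trees. Results of this kind are accurate up to logarithmic or polylogarithmic factors, which is the whole range at issue here.
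\item Choosing one tree under a concave link cost is the single-sink buy-at-bulk problem \cite{GMM,GE}. Goemans and Bertsimas \cite{GB} meet cut requirements of different sizes by superposing Steiner trees. We borrow the idea of aggregating in stages from these works. They do not bound the performance of codes.
\end{itemize}

\subsection{Main Contributions}

We consider symmetric divisible functions on a fixed finite alphabet. If the range of such a function stays bounded as the number of inputs grows, the argument of \cite{BGS} attains the cut bound within a constant factor. Our results cover all the remaining ones, including the sum and the histogram. Say that a network has \emph{cut profile} $\phi$ if every set of $m$ sensors has outgoing capacity at least $\phi(m)$, and put
\begin{equation}
\label{eq:psi}
\Psi_\phi(n)=\sum_{m=1}^{n}\frac{1}{m\,\phi(m)}.
\end{equation}
\begin{itemize}
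\item In every bidirectional network with a nondecreasing cut profile $\phi$, aggregation trees achieve a refresh rate $\Omega(1/\Psi_\phi(n))$ (Theorem~\ref{thm:packing}).
\item If also $\phi(m)/m$ is nonincreasing, we construct a bidirectional wireline network with profile $\phi$ in which every code has rate $O(1/\Psi_\phi(n))$ (Theorem~\ref{thm:converse}). Codes may mix rounds, use feedback and shared randomness, and err on a vanishing fraction of rounds. This is our main result. Its proof shows that demands arising at different length scales add up on the same links, although no single cut records their total.
\item For each fixed $\alpha<1$, we construct directed wireline networks of depth two with profile $m^\alpha$ in which every code has rate $O(1/\log n)$ (Theorem~\ref{thm:directed}). In these networks, padding every packet to the largest size is optimal up to a factor depending only on $\alpha$ and the alphabet.
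\end{itemize}
It follows that the worst gap between the cut bound and the achievable rate is $\Theta(\log\log n)$ in bidirectional wireline networks and $\Theta(\log n)$ in directed ones (Theorem~\ref{thm:gap}). The second statement removes the $\epsilon$ from the exponent in \cite{AFKZ} and allows errors. For the profiles of Theorem~\ref{thm:converse}, a rate independent of $n$ is guaranteed in bidirectional networks exactly when the series in \eqref{eq:psi} converges. This test has the same form as Thomassen's isoperimetric criterion for transience \cite{Tho}, with a different series.

Notation: Logarithms are to base $2$. We write $H$ for entropy, $I$ for mutual information, and $H_2$ for the binary entropy function.

\section{System Model and Function Classes}
\label{sec:model}

We use the network and function models of \cite{BGS}, and add a model of block codes for the impossibility results.

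\noindent\textbf{Communication Graph:} The network is a directed graph with an aggregator $a$ and $n$ other nodes, all of which are sensors. In a \emph{wireline} network, link $(u,v)$ has capacity $c_{uv}$ bits per unit time. For a set $U$ of sensors, let $c(U)=\sum_{u\in U,v\notin U}c_{uv}$. The min-mincut is $\delta^*=\min_U c(U)$, where $U$ ranges over nonempty sets of sensors; we assume $\delta^*>0$. The network has cut profile $\phi:\{1,\ldots,n\}\to(0,\infty)$ if $c(U)\ge\phi(|U|)$ for every such $U$. It is \emph{bidirectional} if $c_{uv}=c_{vu}$ for all $u,v$. In a \emph{wireless} network, $c$ may be chosen from the convex hull of a finite set $\Gamma$ of admissible rate vectors.

\noindent\textbf{Computation Model:} In each round, every sensor takes a reading in a finite alphabet $\mathcal X$. We put $\chi=|\mathcal X|-1$. The function $f$ is defined for every number $m$ of inputs, and its range on $m$ inputs is $\mathcal R(f,m)$. It is \emph{symmetric} if the order of the inputs does not matter. It is \emph{divisible} \cite{GK} if $|\mathcal R(f,m)|$ is nondecreasing and, for each partition of the inputs, the values of $f$ on the parts determine its value on the whole. A packet that combines $m$ readings has size
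\[
g(m)=\log|\mathcal R(f,m)|.
\]
We exclude constant functions, so $g(m)\ge1$. The next lemma, proved in Appendix~A, shows that every function of unbounded range behaves like the sum.

\begin{lemma}
\label{lem:dichotomy}
Let $f$ be symmetric and divisible, with $|\mathcal R(f,m)|$ unbounded. There are two letters of $\mathcal X$, which we name $0$ and $1$, such that for every $m$ the value of $f$ on $\{0,1\}^m$ determines the number of ones. Moreover,
\begin{equation}
\label{eq:g}
\log(1+m)\le g(m)\le\chi\log(1+m).
\end{equation}
\end{lemma}

\noindent\textbf{Routing Model:} An aggregation tree $\tau$ is a spanning tree directed towards $a$. Let $n_\tau(u)$ be the number of sensors in the subtree of $u$, including $u$. We define $\ltree$ as the maximum of $\sum_\tau\lambda_\tau$ over rates $\lambda_\tau\ge0$ satisfying
\[
\sum_{\tau\ni(u,v)}\lambda_\tau\,g(n_\tau(u))\le c_{uv}\qquad\text{for every link }(u,v).
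\]
This is the packing problem behind the static policy of \cite{BGS}, which assigns each round to a random tree. In a wireless network we also maximize over $c$. As in \cite{BGS}, we ignore the rounding of packet sizes to whole bits. Rounding costs at most a factor $2$, and its effect disappears when rounds are batched.

The \emph{cut bound} of a wireline network is
\[
\lcut=\min_U\frac{c(U)}{g(|U|)}.
\]
Edmonds' theorem \cite{Edm} gives a fractional packing of aggregation trees of total weight $\delta^*$. Since $1\le g(m)\le g(n)$ for $m\le n$,
\begin{equation}
\label{eq:baseline}
\ltree\ge\frac{\delta^*}{g(n)}\ge\frac{\lcut}{g(n)}.
\end{equation}
Thus functions of bounded range lose only a constant factor. \emph{In the rest of the paper, $f$ is symmetric and divisible with unbounded range.}

\noindent\textbf{Coding Model:} A code for a wireline network processes $k$ rounds in time $T$. Each sensor knows its $k$ readings at the start, and all nodes share a random string. The code specifies a finite list of links, in which $(u,v)$ occurs at most $c_{uv}T$ times. The links are activated in this order. Each activation carries one bit, which is an arbitrary function of the random string, the sender's readings, and the bits the sender has received so far. The aggregator may also transmit, and there is no charge for delay. At the end, the aggregator estimates the $k$ values of $f$.

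A code has error $\epsilon$ if, on every input, the expected fraction of wrong estimates is at most $\epsilon$. We define $\lcode$ as the supremum of the $\lambda$ for which there are codes with $k/T\ge\lambda$ and arbitrarily small error. Sending long batches along trees shows that $\ltree\le\lcode$.

\medskip
\noindent\textit{Example 1:} Let $f$ be the sum of binary readings, and place the sensors on a line with $a$ at one end. Give the link leaving the $m$th farthest sensor capacity $\log(1+m)$. The only tree then achieves rate $1$, which equals $\lcut$, whereas \eqref{eq:baseline} promises only $1/\log(1+n)$. Here each large packet finds a link of matching capacity. In general, a cut may obtain its capacity from many thin links, and every link that is used must carry a separate partial sum.

\section{Refresh Rate and Tree Packing in Bidirectional Networks}
\label{sec:packing}

We first show how much of the cut bound trees can recover when links work in both directions. Regard a bidirectional network as an undirected graph with edge capacities $c_e$. For edge weights $w\ge0$, write $\langle w,x\rangle=\sum_e w_ex_e$. We use the following standard bound on the cut relaxation of the Steiner tree problem.

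\begin{theorem}[\cite{GB,GW}]
\label{thm:steiner}
Let $Z$ be a nonempty set of sensors. Suppose $x\ge0$ puts total weight at least $1$ on the edges leaving each set of sensors that meets $Z$. Then some tree containing $Z\cup\{a\}$ has $w$-weight at most $2\langle w,x\rangle$.
\end{theorem}

A \emph{tour} of $Z$ is an ordering of $Z$, followed by $a$. Consecutive entries are joined by $w$-shortest paths, called \emph{legs}, and the length of the tour is the total weight of its legs. Walking around the tree of Theorem~\ref{thm:steiner} gives a tour of length at most $4\langle w,x\rangle$.

\begin{theorem}
\label{thm:packing}
If a bidirectional wireline network with $n$ sensors has a nondecreasing cut profile $\phi$, then
\[
\ltree\ge\frac{1}{224\,\chi\,\Psi_\phi(n)}.
\]
\end{theorem}

Let $b_\tau(e)=\log(1+n_\tau(u))$ if $e$ joins $u$ to its parent in $\tau$, and let $b_\tau(e)=0$ if $e$ is not in $\tau$. The main step is to find one cheap tree for each choice of weights.

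\begin{lemma}
\label{lem:onetree}
Under the hypotheses of Theorem~\ref{thm:packing}, for every $w\ge0$ there is an aggregation tree $\tau$ with $\langle w,b_\tau\rangle\le224\,\Psi_\phi(n)\langle w,c\rangle$.
\end{lemma}

\begin{proof}
We first aggregate one round in stages, allowing edges to be reused. Moving a packet that combines $m$ readings across $e$ costs $w_e\log(1+m)$. Put $m_i=2^{2^i-1}$. At the start of stage $i\ge0$, each member of a set $Z_i$ of sensors holds one packet, which combines $n_i$ readings. Initially $Z_0$ contains all sensors and $n_0=1$.

Take a shortest tour of $Z_i$, and let $t_i$ be its length. Divide the ordering into groups of $16m_{i+1}$ consecutive members, with a smaller remainder at the end. The packets of the remainder follow the tour to $a$, merging as they go. Divide each full group into $16$ runs of $m_{i+1}$ consecutive members, and choose the run whose internal legs have the least total length. The first member of this run joins $Z_{i+1}$. The packets of the group move along the tour towards this member from both sides, again merging as they go. We stop after the last stage $s$ for which $Z_s$ is nonempty. Note that $m_s\le n$.

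We have $n_{i+1}=16m_{i+1}n_i$, and hence
\[
\log n_{i+1}=3(i+1)+2^{i+2}-2\le7\cdot2^i-2.
\]
Each leg carries at most one packet in stage $i$, and that packet combines at most $n_{i+1}$ readings. The stage therefore costs at most $7\cdot2^it_i$.

To bound $t_{i+1}$ for $i<s$, let $y_e$ count the uses of $e$ by the internal legs of the chosen runs. Then $\langle w,y\rangle\le t_i/16$. Consider a set $U$ of sensors that contains a member of $Z_{i+1}$. If $U$ contains that member's whole run, then $c(U)\ge\phi(m_{i+1})$. Otherwise a leg of the run crosses the boundary of $U$. So Theorem~\ref{thm:steiner} applies to $Z_{i+1}$ with $x=y+c/\phi(m_{i+1})$. It also applies to $Z_0$ with $x=c/\phi(1)$. This gives
\[
t_0\le\frac{4\langle w,c\rangle}{\phi(m_0)},\qquad
t_{i+1}\le\frac{t_i}{4}+\frac{4\langle w,c\rangle}{\phi(m_{i+1})}.
\]
Multiplying the bound on each $t_i$ by $2^i$, summing and rearranging, we obtain
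\[
\sum_{i=0}^s2^it_i\le8\langle w,c\rangle\sum_{i=0}^s\frac{2^i}{\phi(m_i)}.
\]
For $i\ge1$ we have $\sum_{m_{i-1}<m\le m_i}1/m\ge\frac12\log(m_i/m_{i-1})=2^{i-2}$, and $\phi(m)\le\phi(m_i)$ on this range. Hence the last sum is at most $4\Psi_\phi(n)$. The total cost is at most $224\,\Psi_\phi(n)\langle w,c\rangle$.

It remains to replace these moves by a tree, which is a standard step for concave costs \cite{Zan}. Let $z_{uv}$ be the total number of readings in the packets that cross $(u,v)$. This is a nonnegative flow with net outflow $1$ at each sensor. By subadditivity, $\sum_{(u,v)}w_{uv}\log(1+z_{uv})$ is at most the cost just computed. The expression is concave and nondecreasing in $z$. Every such flow is a convex combination of extreme flows plus a nonnegative circulation, so some extreme flow costs no more. The support of an extreme flow is a forest, and it contains a link out of every sensor. It is therefore an aggregation tree $\tau$, and the flow out of $u$ is $n_\tau(u)$.
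\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Consider the closed convex set of vectors that dominate some convex combination of the $b_\tau$. It contains $224\,\Psi_\phi(n)\,c$. Otherwise a separating hyperplane would give weights $w\ge0$ contradicting Lemma~\ref{lem:onetree}. So there is a distribution $\theta$ on trees with $\sum_\tau\theta_\tau b_\tau(e)\le224\,\Psi_\phi(n)\,c_e$ for every edge. By \eqref{eq:g}, the rates $\lambda_\tau=\theta_\tau/(224\chi\Psi_\phi(n))$ are feasible.
\end{proof}

The theorem extends, with $448$ in place of $224$, to wireless networks in which reversing all links maps $\Gamma$ to itself. If an obtainable rate vector has profile $\phi$, its average with its reversal is obtainable, is bidirectional, and has profile $\phi/2$.

\section{A Matching Bound for All Codes in Bidirectional Networks}
\label{sec:converse}

The scheme above pays separately for each stage. One might hope that a code could let the stages share their bits. We now show that, in the worst case, this saves at most a constant factor.

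\begin{theorem}
\label{thm:converse}
Let $\phi:\{1,\ldots,n\}\to(0,\infty)$ be nondecreasing, with $\phi(m)/m$ nonincreasing. There is a bidirectional wireline network with $n$ sensors and cut profile $\phi$ in which
\[
\lcode\le\frac{384}{\Psi_\phi(n)}.
\]
\end{theorem}

We first reduce to counting independent bits. We then describe a family of networks, estimate their cuts and their rates, and fit their parameters to $\phi$.

\subsection{Preliminaries: Counting Codes}

A \emph{counting code} is a deterministic code run on independent uniform readings in $\{0,1\}$, in which the aggregator estimates the number of ones in each round. Its error is the expected fraction of wrong estimates. Let $\lcount$ be the supremum of the rates attainable by counting codes with arbitrarily small error.

By Lemma~\ref{lem:dichotomy}, a code for $f$ yields a counting code: we fix a value of the random string for which the average error is no larger. Thus $\lcode\le\lcount$. Adding sensors whose only neighbor is $a$ does not increase $\lcount$. Indeed, we can fix their readings by the same averaging argument and let $a$ simulate them. We call this \emph{padding} the network.

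Fix a counting code with error $\epsilon\le1/2$, and put $\eta=H_2(\epsilon)+\epsilon\log n$. For a set $U$ of nodes, let $X_U$ be its readings and $X_{-U}$ all other readings. Let $S_U\in\mathbb Z^k$ list the number of ones in $U$ in each round. Let $M_U$ consist of all bits sent on links with exactly one end in $U$, in either direction. By induction over the activations, we have the following property.

\smallskip
\noindent\textbf{Locality:} Everything sent or output by nodes of $U$ is a function of $(X_U,M_U)$.
\smallskip

Write $S$ for the vector of total counts and $\hat S$ for its estimate. Fano's inequality in each round, together with concavity, gives
\begin{equation}
\label{eq:fano}
H(S\mid\hat S)\le k\eta.
\end{equation}

\begin{lemma}
\label{lem:reveal}
For every set $U$ of sensors, $H(S_U\mid M_U)\le k\eta$.
\end{lemma}

\begin{proof}
We use the rectangle property of protocols. The event $M_U=\mu$ holds exactly when each side of the cut, fed the incoming bits of $\mu$, produces the outgoing bits of $\mu$. It is thus the intersection of an event about $X_U$ and an event about $X_{-U}$. Hence $X_U$ and $X_{-U}$ are independent given $M_U$. By locality, $\hat S$ is a function of $(M_U,X_{-U})$. Therefore
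\[
H(S_U\mid M_U)=H(S_U\mid M_U,X_{-U})=H(S\mid M_U,X_{-U})\le H(S\mid\hat S).\qedhere
\]
\end{proof}

\subsection{A Layered Network and Its Cuts}

The network consists of parallel lines that are joined in larger bundles at rarer positions. It resembles Laakso's construction of metric spaces \cite{Laa}.

Fix $d\ge0$ and powers of two $1=r_{-1}\le r_0\le\cdots\le r_d$. Put $W=2^d$ and $\ell=r_d$. The sensors are the pairs $(p,s)$ with $1\le p\le\ell$ and $0\le s<W$. We call $p$ the \emph{layer} and $s$ the \emph{strand}. An \emph{$i$-bundle} is a set of $2^i$ strands with a common value of $\lfloor s/2^i\rfloor$.

For $1\le p<\ell$, let $j(p)$ be the number of indices $i\in\{0,\ldots,d-1\}$ for which $r_i$ divides $p$. Join $(p,s)$ to $(p+1,s')$ whenever $s$ and $s'$ lie in the same $j(p)$-bundle, with capacity $2^{-j(p)}$ in each direction. These links form \emph{boundary $p$}. Boundary $\ell$ joins each sensor of layer $\ell$ to $a$, with capacity $1$ in each direction. Boundary $0$ is empty. Every nonempty boundary has total capacity $W$ in each direction.

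The \emph{interval} $J=(p,q]$, where $0\le p<q\le\ell$, consists of layers $p+1,\ldots,q$ and has length $|J|=q-p$. An \emph{$i$-window} is an interval of the form $(tr_i,(t+1)r_i]$ with $t$ an integer. For $i\ge0$, a boundary $p$ strictly inside an $i$-window has $j(p)\le i$. Hence no link inside an $i$-window joins different $i$-bundles.

\medskip
\noindent\textit{Example 2:} Take $d=1$, $r_0=r$ and $r_1=r^2$. The network has two lines, cross-connected after every $r$ layers. By Lemma~\ref{lem:reveal}, each line must disclose its own count between two cross-connections, although only the total of the two is wanted. A long stretch of the pair must also disclose its count. Each demand corresponds to a different cut. The next subsection shows that such demands are additive up to a constant factor, however many scales there are.

\begin{lemma}
\label{lem:cuts}
Every nonempty set $U$ of sensors in the layered network has $c(U)\ge1$. If $0\le i<d$ and $c(U)\le2^i$, then $|U|\le2r_i\,c(U)$.
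\end{lemma}

\begin{proof}
Let $z_p$ be the number of members of $U$ in layer $p$, with $z_{\ell+1}=0$. Let $C_p$ be the capacity of the links of boundary $p$ that leave $U$ in the direction of $a$. In that direction, each sensor has outgoing capacity $1$ and incoming capacity at most $1$. So $C_p\ge z_p-z_{p+1}$, and summing gives $z_p\le c(U)$ for all $p$. This proves the first claim.

For the second, consider an $i$-window with last layer $q$. If $q=\ell$, then $C_q=z_q$. Otherwise $j(q)\ge i+1$, so each sensor of layer $q$ sends at most $z_{q+1}2^{-i-1}\le1/2$ of its forward capacity into $U$. In both cases $C_q\ge z_q/2$. Every layer $p$ of the window therefore satisfies
\[
z_p\le z_q+\sum_{p\le p'<q}C_{p'}\le2\sum_{p'\text{ in the window}}C_{p'}.
\]
Sum over the $r_i$ layers of the window, and then over all $i$-windows.
\end{proof}

\subsection{Adding the Demands of Different Scales}

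Fix a counting code on the layered network. Let $M_p$ consist of all bits sent across boundary $p$, and put $K=2WT$, so that $H(M_p)\le K$. For an interval $J=(p,q]$, let $X_{-J}$ denote the readings outside $J$, and define
\[
A(J)=H(M_p\mid X_{-J}),\qquad B(J)=H(M_q\mid M_p,X_{-J}),\qquad F(J)=A(J)+B(J).
\]
Both $A$ and $B$ lie in $[0,K]$. The quantity $F(J)=H(M_p,M_q\mid X_{-J})$ measures what the two ends of $J$ reveal about the readings inside it.

Summing information over scales is familiar from the work of P\u{a}tra\c{s}cu and Demaine \cite{PD} on data structures, where information moves only forwards in time. Here it can leave an interval through either end, or be encoded jointly in both. We handle this by joining the left end of one interval to the right end of another.

\begin{lemma}
\label{lem:glue}
Let $J=(p,p']$ and $J'=(q',q]$, with $p'\le q'$, lie in one $i$-window, where $0\le i\le d$. Put $L=(p,q]$. Then
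\[
F(L)\ge A(J)+B(J')+\frac{kW}{2^i}\left(\frac12\log\frac{|L|}{6(|J|+|J'|)}-\eta\right).
\]
\end{lemma}

\begin{proof}
Let $Y$ be the readings in the layers between $J$ and $J'$. By the chain rule,
\begin{equation}
\label{eq:chain}
F(L)=I(Y;M_p,M_q\mid X_{-L})+H(M_p\mid X_{-L},Y)+H(M_q\mid M_p,X_{-L},Y).
\end{equation}
The second term is at least $A(J)$, because $(X_{-L},Y)$ is part of $X_{-J}$.

For the third term, apply locality to the union of layers $1,\ldots,q'$. Both ends of every link of boundary $p$ lie in this set, so $M_p$ is a function of $(M_{q'},X_{-J'})$. So are $X_{-L}$ and $Y$. The third term is therefore at least $H(M_q\mid M_{q'},X_{-J'})=B(J')$.

For the first term, divide the sensors of $L$ into $W/2^i$ blocks according to their $i$-bundles. Every link with exactly one end in a block belongs to boundary $p$ or boundary $q$. Let $\mathbf S$ collect the vectors $S_U$ of all the blocks. Lemma~\ref{lem:reveal} gives $H(\mathbf S\mid M_p,M_q)\le k\eta W/2^i$. Since $(Y,\mathbf S)$ is independent of $X_{-L}$,
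\[
I(Y;M_p,M_q\mid X_{-L})\ge I(Y;\mathbf S)-\frac{k\eta W}{2^i}.
\]
Let $\beta(m)$ be the entropy of a sum of $m$ independent uniform bits. Different blocks and different rounds are independent, so
\[
I(Y;\mathbf S)=\frac{kW}{2^i}\Big(\beta(2^i|L|)-\beta\big(2^i(|J|+|J'|)\big)\Big).
\]
No binomial probability exceeds $m^{-1/2}$, so $\beta(m)\ge\frac12\log m$. An integer variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+1/12))$ \cite{CT}, so $\beta(m)\le\frac12\log(6m)$. Substituting these estimates in \eqref{eq:chain} completes the proof.
\end{proof}

Put $\rho_i=\log(r_i/r_{i-1})$ and $\Lambda=\sum_{i=0}^d2^{-i}\rho_i$.

\begin{lemma}
\label{lem:rate}
The layered network satisfies $\lcount\le48/(\Lambda+4)$.
\end{lemma}

\begin{proof}
Define $\Phi_{-1}=0$ and
\[
\Phi_i=\Phi_{i-1}+\frac{kW}{2^i}\left(\frac{\rho_i-i-5}{2}-\eta\right)-\frac{K}{2^i},\qquad 0\le i\le d.
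\]
We claim that every $i$-window contains an interval $J$ with $F(J)\ge\Phi_i$. For $i=-1$ this says only that $F\ge0$. Suppose the claim holds for $i-1$. If $\rho_i\le i+5$, then $\Phi_i\le\Phi_{i-1}$ and there is nothing to prove.

Otherwise let $\Delta=2^{\rho_i-i-1}$. Number the $(i-1)$-windows in the given $i$-window from $0$ to $2^{\rho_i}-1$. For $t=0,\ldots,2^i$, choose an interval $J_t$ in window number $t\Delta$ with $F(J_t)\ge\Phi_{i-1}$. The $2^i$ differences $A(J_{t+1})-A(J_t)$ sum to at most $K$, so one of them is at most $K/2^i$. For that $t$,
\[
A(J_t)+B(J_{t+1})\ge F(J_{t+1})-\frac{K}{2^i}\ge\Phi_{i-1}-\frac{K}{2^i}.
\]
Let $L$ be the smallest interval containing $J_t$ and $J_{t+1}$. These two intervals have total length at most $2r_{i-1}$, and at least $(\Delta-1)r_{i-1}$ layers lie between them. Hence
\[
\log\frac{|L|}{6(|J_t|+|J_{t+1}|)}\ge\log\frac{\Delta}{12}\ge\rho_i-i-5.
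\]
Lemma~\ref{lem:glue} now gives $F(L)\ge\Phi_i$, which proves the claim.

Since $\sum_{i\ge0}2^{-i}=2$ and $\sum_{i\ge0}2^{-i}(i+5)=12$, the claim for $i=d$ yields
\[
2K\ge\Phi_d\ge kW\left(\frac{\Lambda}{2}-6-2\eta\right)-2K.
\]
As $K=2WT$, this says $(k/T)(\Lambda-12-4\eta)\le16$. The network is fixed, so $\eta\to0$ as $\epsilon\to0$, and we obtain $(\Lambda-12)\lcount\le16$.

Finally, apply Lemma~\ref{lem:reveal} to a single sensor of layer $1$. Its links carry at most $2T$ bits, so $k\le2T+k\eta$ and $\lcount\le2$. The two bounds together give $(\Lambda+4)\lcount\le16+32$.
\end{proof}

\subsection{Fitting the Network to the Profile}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Rates scale linearly with capacities, so we may assume $\phi(1)=1$. Then $\phi(m)\le m$, and $\phi$ is subadditive. Put $d=\lfloor\log\phi(n)\rfloor$. For $0\le i\le d$, let $\mu_i$ be the largest $m\le n$ with $\phi(m)<2^{i+1}$. We have $\mu_d=n$, and for $i<d$ we have $\phi(\mu_i)\ge\phi(\mu_i+1)/2\ge2^i$. Thus $2^i\le\phi(\mu_i)<2^{i+1}$ for every $i$.

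Let $r_i$ be the largest power of two not exceeding $\mu_i/\phi(\mu_i)$. These numbers are nondecreasing, at least $1$, and satisfy $r_i>2^{-i-2}\mu_i$. The layered network with these parameters has $2^dr_d\le n$ sensors.

We next check its cuts. Let $|U|=m\ge1$ and $i=\lfloor\log\phi(m)\rfloor$. If $i=0$, then $c(U)\ge1>\phi(m)/2$. If $i\ge1$ and $c(U)>2^{i-1}$, then $c(U)>\phi(m)/4$. In the remaining case, $\mu_{i-1}<m$ implies $r_{i-1}\le m/\phi(m)$, and Lemma~\ref{lem:cuts} gives $c(U)\ge m/(2r_{i-1})\ge\phi(m)/2$. So the network has profile $\phi/4$. Pad it to $n$ sensors, using links of capacity $1$ in both directions. By subadditivity it still has profile $\phi/4$.

Grouping the terms of \eqref{eq:psi} by the value of $\lfloor\log\phi(m)\rfloor$, we find
\[
\Psi_\phi(n)\le\sum_{i=0}^d2^{-i}(1+\log\mu_i)\le\sum_{i=0}^d2^{-i}(\log r_i+i+3)\le2\Lambda+8.
\]
The last step uses $\log r_i=\rho_0+\cdots+\rho_i$. By Lemma~\ref{lem:rate}, $\lcode\le\lcount\le96/\Psi_\phi(n)$. Multiplying all capacities by $4$ gives the required network.
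\end{proof}

\section{Refresh Rate in Directed Networks}
\label{sec:directed}

By Theorem~\ref{thm:packing}, polynomial growth of the cuts guarantees a constant rate in a bidirectional network. We now show that with one-way links, no fixed sublinear power suffices. The restriction to powers below one is necessary: if $c(U)\ge|U|$ for all $U$, the max-flow min-cut theorem allows all readings to be forwarded at a constant rate.

\begin{theorem}
\label{thm:directed}
For each $0<\alpha<1$ there is a constant $C_\alpha$ with the following property. For all sufficiently large $n$, some acyclic wireline network of depth two with $n$ sensors has cut profile $m^\alpha$ and $\lcode\le C_\alpha/\log n$.
\end{theorem}

In our network the aggregator counts the present edges of a graph from messages sent by its vertices, as in the referee model of \cite{BMN}. The proof sets two facts against each other. The messages say very little about a typical edge. Yet that edge affects only two messages, and a count can hide one of its terms only if the count is widely spread. The next lemma quantifies the second fact. It is an elementary relative of the discrete entropy power inequalities, such as that of \cite{HAT}.

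\begin{lemma}
\label{lem:spread}
Let $Y$ be uniform on $\{0,1\}^k$ and independent of $(V,Z)$, where $V\in\mathbb Z^k$ and $Z$ take finitely many values. If $S=V+Y$, then
\[
I(Y;S\mid Z)\ge\frac k2\,4^{-H(S\mid Z)/k}.
\]
\end{lemma}

\begin{proof}
First let $k=1$, with $Z$ constant. Let $v$ be a most likely value of $V$. The total variation distance $\delta$ between $V$ and $V+1$ satisfies
\[
\delta\ge\mathbb P[V\le v]-\mathbb P[V+1\le v]=\mathbb P[V=v]\ge2^{-H(V)}\ge2^{-H(S)}.
\]
The law of $S$ given either value of $Y$ is at distance $\delta/2$ from the law of $S$. Pinsker's inequality gives $I(Y;S)\ge\delta^2/2\ge\frac12\,4^{-H(S)}$.

In general, the bits $Y_j$ are independent given $Z$, so
\[
I(Y;S\mid Z)\ge\sum_{j=1}^kI(Y_j;S\mid Z)\ge\sum_{j=1}^kI(Y_j;S_j\mid Z,S_{<j}).
\]
Given any value of $(Z,S_{<j})$, the bit $Y_j$ is uniform and independent of $V_j$. Apply the case $k=1$ to each such value. The result follows from the convexity of $x\mapsto4^{-x}$ and the identity $\sum_jH(S_j\mid Z,S_{<j})=H(S\mid Z)$.
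\end{proof}

We also need graphs of large degree whose small subgraphs are sparse. The following is a form of the classical construction of graphs of large girth \cite{ES}; a proof is given in Appendix~A.

\begin{lemma}
\label{lem:girth}
For integers $h\ge1$ and $D\ge2$, there is a graph with $R=2D^{2h}$ vertices and between $RD/4$ and $RD/2$ edges in which any $s$ vertices span at most $s^{1+1/h}+s$ edges.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
Choose $h$ with $h/(h+1)\ge\alpha$, put $D=\lfloor(n/2)^{1/(2h+1)}\rfloor$, and assume $D>8$. Take the graph of Lemma~\ref{lem:girth}. Create a sensor for each vertex, with a link to $a$. Create a sensor for each edge, with links to the sensors of its two endpoints. Give all links capacity $1$. There are at most $RD\le n$ sensors.

Suppose a nonempty set $U$ contains $s$ vertex sensors, and $t$ edge sensors with an endpoint outside $U$. Then $c(U)\ge s+t\ge1$, and
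\[
|U|\le s+t+(s^{1+1/h}+s)\le3\,c(U)^{1+1/h}.
\]
So $c(U)\ge|U|^\alpha/3$.

Now fix a counting code. Let $M_v$ be the message from vertex sensor $v$ to $a$, and let $M$ collect all $R$ messages. Then $H(M_v)\le T$, and $H(S\mid M)\le k\eta$ by \eqref{eq:fano}. The readings $X_e$ of the edge sensors are independent, so $\sum_eI(X_e;M)\le H(M)\le RT$. Some edge $e=\{u,v\}$ therefore has $I(X_e;M)\le4T/D$.

Let $Z$ collect the messages other than $M_u$ and $M_v$. None of them depends on $X_e$, so $X_e$ is independent of $(S-X_e,Z)$. Moreover,
\begin{align*}
H(S\mid Z)&\le H(M_u,M_v)+H(S\mid M)\le2T+k\eta,\\
I(X_e;S\mid Z)&\le I(X_e;M)+H(S\mid M)\le\frac{4T}{D}+k\eta.
\end{align*}
If $k/T\ge\lambda>0$, Lemma~\ref{lem:spread} gives
\[
\frac12\,4^{-2/\lambda-\eta}\le\frac{4}{\lambda D}+\eta.
\]
Letting $\epsilon\to0$ and using $x\le2^x$, we see that every attainable $\lambda$ satisfies $D\le(8/\lambda)16^{1/\lambda}\le8\cdot32^{1/\lambda}$. Thus $\lcount\le5/(\log D-3)$.

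Pad the network to $n$ sensors with one-way links of capacity $1$, and multiply all capacities by $3$. Since $m^\alpha$ is subadditive, the resulting network has profile $m^\alpha$. Its rate is at most $15/(\log D-3)=O(h/\log n)$.
\end{proof}

We can now state how far the cut bound can be from the truth in each class of networks.

\begin{theorem}
\label{thm:gap}
Let $f$ be a symmetric divisible function of unbounded range on a finite alphabet $\mathcal X$, and let $\lambda$ denote either $\ltree$ or $\lcode$. As $n\to\infty$, the supremum of $\lcut/\lambda$ is
\begin{enumerate}
\item $\Theta(\log\log n)$ over bidirectional wireline networks with $n$ sensors, and
\item $\Theta(\log n)$ over all wireline networks with $n$ sensors.
\end{enumerate}
The constants depend only on $|\mathcal X|$.
\end{theorem}

\begin{proof}
Put $\phi(m)=\log(1+m)$, so that $\Psi_\phi(n)=\Theta(\log\log n)$. By \eqref{eq:g}, every network has profile $\lcut\phi$. In the bidirectional case, Theorem~\ref{thm:packing} gives $\lcut/\ltree\le224\chi\Psi_\phi(n)$. The network of Theorem~\ref{thm:converse} for this $\phi$ has $\lcut\ge1/\chi$, and hence $\lcut/\lcode\ge\Psi_\phi(n)/(384\chi)$. Since $\ltree\le\lcode$, the first statement follows.

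For the second, the upper bound follows from \eqref{eq:baseline} and \eqref{eq:g}. For the lower bound, take $\alpha=1/2$ in Theorem~\ref{thm:directed}. As $\log(1+m)\le2\sqrt m$, that network has $\lcut\ge1/(2\chi)$.
\end{proof}

\section{Discussion and Conclusions}

Among symmetric divisible functions on a finite alphabet, the cut bound is attainable within a constant factor in all wireline networks exactly when the range is bounded. In this sense the FMux class of \cite{BGS} already reaches the limit of the cut characterization. For the other functions we have found the order of the worst loss, and shown that block coding does not reduce it. For bidirectional networks, the series \eqref{eq:psi} gives the order of the best rate that can be promised from any cut profile satisfying the hypotheses of Theorem~\ref{thm:converse}.

These are worst-case results, and they do not give the capacity of each individual network. The usual cut-set argument, with the count inside $U$ chosen uniformly in each round, gives $\lcode\le c(U)/\log(1+|U|)$. With Theorem~\ref{thm:packing}, this shows that codes beat trees by at most $O(\log\log n)$ in every bidirectional wireline network. We do not know whether that factor can be replaced by a constant. Our packing is also static. Finding a distributed, queue-based policy with the same guarantee remains open, as does the treatment of functions that are not symmetric.

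\section*{Appendix A\\Proofs of the Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
Order $\mathcal X$, and suppose that no pair of letters has the stated property. Then for each pair $x<y$ there are $m$ and $0\le j<j'\le m$ such that $f$ takes the same value on two inputs from $\{x,y\}^m$, one with $j$ copies of $x$ and one with $j'$. Let $b$ be the largest of these values of $m$.

Consider any input in which two letters $x<y$ both occur at least $b$ times. Select $j'$ copies of $x$ and $m-j'$ copies of $y$, and replace them by $j$ copies of $x$ and $m-j$ copies of $y$. By symmetry and divisibility, the value of $f$ does not change. Each replacement moves some readings up in the order, so the process terminates. At that point at most one letter occurs $b$ or more times. For each input length, at most $|\mathcal X|\,b^{\chi}$ histograms have this property. So the range of $f$ is bounded, which is a contradiction.

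The lower bound in \eqref{eq:g} follows. For the upper bound, $f$ depends only on the histogram of its input, and there are at most $(m+1)^\chi$ histograms of $m$ readings.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:girth}]
Among simple graphs on $R$ vertices with maximum degree at most $D$ and no cycle of length at most $2h$, take one to which no edge can be added. Any two vertices of degree less than $D$ are within distance $2h-1$, since otherwise they could be joined. There are therefore at most $1+D+\cdots+D^{2h-1}\le R/2$ such vertices. This gives the bounds on the number of edges.

Suppose $s$ vertices span more than $s(s^{1/h}+1)$ edges. Repeatedly deleting vertices of degree at most $s^{1/h}+1$ leaves a nonempty subgraph in which all degrees exceed $s^{1/h}+1$. There is no cycle of length at most $2h$, so the non-backtracking walks of length $h$ from a fixed vertex have distinct endpoints. There are more than $s$ such walks, which is impossible.
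\end{proof}

\end{document}
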